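# On sharp bounds for the Gini index and expectiles from tail parameters under a shape constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gini index of a heavy-tailed distribution is sometimes evaluated by inserting its tail index $\gamma$ and second-order parameter $\rho$ into the formula valid for the Burr distribution. We ask what tail parameters imply about the Gini index, and about expectiles, without a parametric model. We consider positive variables with $0<\gamma<1$ and $\rho<0$, under a nonparametric monotonicity constraint on the log-log slope of the density. The Burr, Fréchet, Fisher and inverse gamma distributions satisfy this constraint. To each truncation of the tail expansion we associate a distribution, defined by a continued fraction, and we prove that these distributions lie alternately below and above the true one in the star order. This gives sharp nonasymptotic bounds on the Gini index, on every expectile and on the error of the Weissman extrapolation. Under the constraint, the Burr formula is an upper bound when the second-order scale parameter $b$ is at most 1, and can be exceeded for every $b>1$. When the constraint holds at all orders, we also find the smallest interval for the Gini index that can be learnt from the top $n^\eta$ of $n$ observations. This is done for every $\eta$ strictly between two consecutive thresholds $2J|\rho|/(1+2J|\rho|)$, $J\ge1$.

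**Keywords:** Continued fractions, Expectiles, Gini index, Heavy tails, Partial identification, Second-order parameter, Star order.

## 1 Introduction

The Gini index of a positive integrable random variable $Y$ is
$$G(Y)=\frac{\mathbb E|Y-Y'|}{2\,\mathbb E Y},$$
where $Y'$ is an independent copy of $Y$. Its $\beta$th expectile $\xi_\beta(Y)$ (Newey and Powell, 1987) is the solution $\xi$ of $\beta\,\mathbb E(Y-\xi)_+=(1-\beta)\,\mathbb E(\xi-Y)_+$. Both depend on the whole distribution. An extreme value analysis, on the other hand, returns only a few numbers: a tail index $\gamma$, a scale, and second-order parameters $\rho$ and $b$.

Girard et al. (2022) use these numbers in two ways. The first is to correct the bias of extreme expectile estimators, through asymptotic expansions whose remainders have unspecified sign. The second, in their Section 5.2, is to evaluate national Gini indices from the right tail alone, since low incomes are poorly sampled. For this they insert estimates of $\gamma$ and $\rho$ into
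$$G(\gamma,\rho)=1-\frac{\Gamma(-1/\rho)\,\Gamma((\gamma-2)/\rho)}{\Gamma(-2/\rho)\,\Gamma((\gamma-1)/\rho)},\tag{1}$$
the Gini index of the Burr distribution. Most of their values are close to official figures. How much of the Gini index is really contained in the tail, and how much is supplied by the Burr model?

Some assumption is needed for the tail to say anything. Keeping a distribution fixed above a very high threshold and moving the remaining mass brings its Gini index as close to 0 or to 1 as one wishes. We replace the Burr model by a shape constraint that leaves an entire monotone function free, and answer the question under that constraint in three steps.

First, from the first $J$ correction terms of the tail expansion we construct a distribution $Y_J$. We prove that the ratio of its quantile function to that of $Y$ is monotone on the whole of $(0,1)$, in a direction given by the parity of $J$. Sharp two-sided bounds follow. For $J=1$ the extremal distribution belongs to the generalised beta family of the second kind (GB2), and it is the Burr distribution exactly when $b=1$. The parameter $b$ is absent from (1), yet without it the Gini index has no upper bound other than 1.

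Second, in a subclass of hyperbolically completely monotone distributions, we add the mean to the information. This gives approximations of expectiles of any order of accuracy, with errors of known sign at all levels $\beta\ge1/2$.

Third, we show that the bounds of the first step describe exactly what can be learnt from the top $n^\eta$ observations, when the constraint holds at all orders and $\eta$ lies between two consecutive thresholds.

Section 2 fixes notation and reviews related work. Section 3 contains the main results, and Section 4 applies them to Formula (1). Proofs are given in the appendices.

## 2 State of the art on tail parameters and bounds for the Gini index

**Tail parameters** Let $Y>0$ have density $f$, survival function $\overline F$ and quantiles $q_\alpha(Y)$. Throughout, $0<\gamma<1$, $\rho<0$, $\tau=-\rho/\gamma$ and $p=-1/\rho$. The distributions we consider satisfy
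$$\overline F(y)=c\,y^{-1/\gamma}\exp\Big(\sum_{j=1}^J d_j\,y^{-j\tau}+\mathrm o(y^{-J\tau})\Big)\quad\text{as }y\to\infty,\tag{2}$$
with $c>0$ and $d_1\neq0$. We call $\vartheta_J=(\gamma,\rho,c,d_1,\dots,d_J)$ the *tail data of order $J$*. The case $J=1$ is the model of Hall and Welsh (1985). Its auxiliary function is $A(t)=b\gamma t^\rho$ with $b=\rho\,d_1c^\rho$, so that knowing $\vartheta_1$ means knowing $(\gamma,\rho,b)$ and the scale.

The relative error of the extrapolation of Weissman (1978) between levels $0<\alpha<\beta<1$ is
$$W_{\alpha,\beta}(Y)=\Big(\frac{1-\beta}{1-\alpha}\Big)^{\gamma}\frac{q_\beta(Y)}{q_\alpha(Y)}-1.$$
This is the term $B_{1,n}$ of Girard et al. (2022), who estimate its leading part.

**Bounds and orderings** We write $Y\le_*Z$ (star order) when $q_\alpha(Z)/q_\alpha(Y)$ is nondecreasing in $\alpha$. The Lorenz curves are then ordered, so that $G(Y)\le G(Z)$, with equality only if the two distributions differ by a scale factor. Lorenz and star orderings *within* the GB2 family of McDonald (1984) are known; see Wilfling (1996) and Belzunce et al. (2013).

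Gastwirth (1972) and Hong et al. (2018) bound the Gini index from grouped and censored data, and Alvaredo (2011) relates it to top income shares. These results need information on the body of the distribution, and we know of no earlier bounds based on (2) alone.

**Continued fractions** The alternation of the convergents of a continued fraction with positive coefficients goes back to Stieltjes (1894). Hackmann and Kuznetsov (2016) and Miles et al. (2021) use the associated Padé approximants to approximate Laplace exponents of Lévy processes and of generalised gamma convolutions; see also Laverny et al. (2021). We borrow this device and apply it to the slope of a density. The new point is that, once the last coefficient is fixed by the total mass, the approximants are ordered with respect to $Y$ *after every change of scale*. This is what a scale-free quantity such as the Gini index requires.

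## 3 Bounds from tail parameters

### 3.1 The shape constraint

The right tail of $Y$ corresponds to small values of $V=Y^{-\tau}$. We write the density of $V$ as
$$h(v)=pc\,v^{p-1}\exp\Big(-\int_0^vR(w)\frac{dw}{w}\Big),\quad v>0.\tag{3}$$
Then $yf'(y)/f(y)=-1-1/\gamma+\tau R(y^{-\tau})$, so $R$ measures the gap between the log-log slope of $f$ and its Pareto limit. The density integrates to 1 when
$$I_p(R):=\int_0^\infty v^{p-1}\exp\Big(-\int_0^vR(w)\frac{dw}{w}\Big)dv=\frac1{pc}.\tag{4}$$

Call $T:(0,\infty)\to[0,\infty)$ *admissible* if $T(v)$ is nondecreasing and $T(v)/v$ is nonincreasing. For $\mathbf a=(a_0,\dots,a_{J-1})$, put
$$[\mathbf a;T](v)=\cfrac{a_0v}{1+\cfrac{a_1v}{\ddots\ 1+\cfrac{a_{J-1}v}{1+T(v)}}},$$
with $[\mathbf a;T]=T$ if $J=0$. For $J\ge1$, our assumption is the following.

$\mathcal H_J$ Equation (3) holds with $R=[\mathbf a;T]$, where $a_0>0$, the other $a_j$ are nonnegative, and the remainder $T$ is admissible with $T(0+)=0$.

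If some $a_j$ is zero, the later coefficients and $T$ are set to zero. For instance, $\mathcal H_1$ says that $R(v)/v$ has a finite positive limit $a_0$ at 0 and that $a_0v/R(v)-1$ is admissible. No analyticity is assumed. A convenient stronger condition is:

$\mathcal B_J$ Equation (3) holds with $R(v)=\int_{[0,\infty)}\frac{v}{1+tv}\,\mu(dt)$, where $\mu$ is a nonzero positive measure with finite moments of orders $0,\dots,J-1$.

We set $\mathcal H_0=\mathcal H_1$ and $\mathcal B_0=\mathcal B_1$. The conditions $\mathcal H_\infty$ and $\mathcal B_\infty$ mean that the corresponding condition holds for all $J$. Lemma 1 shows that $\mathcal B_J$ implies $\mathcal H_J$, that $\mathcal H_J$ implies (2), and that $\mathbf a$ can be computed from $\vartheta_J$. In particular $a_0=(p+1)\,b\,c^{-\rho}$.

Under $\mathcal B_J$, the density $h$ is hyperbolically completely monotone in the sense of Bondesson (1992). The Generalised Pareto, Burr, Fréchet, Fisher and inverse gamma distributions, and the absolute value of a Student variable, satisfy $\mathcal B_\infty$ with a one-point measure $\mu$ when their mean is finite. By Chapters 5 and 6 of Bondesson (1992), $\mathcal B_\infty$ is preserved under multiplication by an independent lognormal variable. The exact Pareto and Hall–Weiss distributions, whose supports stay away from 0, are not covered.

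### 3.2 Construction of the extremal distributions

Under $\mathcal H_J$, let $Y_J$ have the same $(\gamma,\rho,c)$ as $Y$, and slope function
$$[a_0,\dots,a_{J-1};\theta v],$$
where $\theta\ge0$ is chosen so that (4) holds. The unknown remainder is thus replaced by the linear function that preserves the total mass.

The first two distributions are explicit. Let $\Gamma_p$ and $\Gamma_s$ be independent standard gamma variables with shapes $p$ and $s$, and let $\mathrm B$ be the beta function. Up to scale,
$$Y_0=\Gamma_p^{-\gamma p},\qquad Y_1=(\Gamma_s/\Gamma_p)^{\gamma p},\quad\text{where}\quad b=\frac{p+s}{p+1}\big(p\,\mathrm B(p,s)\big)^{1/p}.\tag{5}$$
The limiting value $s=\infty$ stands for $Y_1=Y_0$. The value $s=1$ gives $b=1$ and the Burr distribution.

**Theorem 1.** *Let $J\ge0$ and assume $\mathcal H_J$. The distribution of $Y_J$ exists and is unique. It depends on $Y$ only through $\vartheta_J$, and has tail data $\vartheta_J$. The function*
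$$\alpha\mapsto q_\alpha(Y_J)/q_\alpha(Y)$$
*tends to 1 as $\alpha\uparrow1$. It is nondecreasing on $(0,1)$ if $J$ is odd, and nonincreasing on $(0,1)$ if $J$ is even.*

Applying the theorem also to the $Y_J$ themselves gives, under $\mathcal H_\infty$,
$$Y_0\le_*Y_2\le_*\cdots\le_*Y\le_*\cdots\le_*Y_3\le_*Y_1.$$
The same chain holds in reverse for the usual stochastic order.

### 3.3 Sharp bounds

For $J\ge1$, let $Y_{\rm e}$ and $Y_{\rm o}$ be the members of $\{Y_{J-1},Y_J\}$ with even and odd index respectively.

**Corollary 1.** *Let $J\ge1$ and assume $\mathcal H_J$.*

*(i) For all $0<\alpha<\beta<1$,*
$$G(Y_{\rm e})\le G(Y)\le G(Y_{\rm o}),\qquad \xi_\beta(Y_{\rm o})\le\xi_\beta(Y)\le\xi_\beta(Y_{\rm e}),$$
$$W_{\alpha,\beta}(Y_{\rm e})\le W_{\alpha,\beta}(Y)\le W_{\alpha,\beta}(Y_{\rm o}).$$

*(ii) In each case, every value strictly between the two bounds is attained by a distribution satisfying $\mathcal B_\infty$ with tail data $\vartheta_J$.*

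*(iii) Given only $(\gamma,\rho,c)$, the set of possible Gini indices is $[G(Y_0),1)$, under $\mathcal H_1$ as well as under $\mathcal B_\infty$.*

*(iv) If $\mathcal B_\infty$ holds and $\mu$ is determined by its moments among measures on $[0,\infty)$, then the bounds in (i) converge to the true values as $J\to\infty$.*

The expectile bounds rest only on the stochastic order. Bounds of the same form therefore hold for the distorted reinsurance premiums in Section 5.1 of Girard et al. (2022), at every retention level.

### 3.4 Using the mean

The expectile corrections of Girard et al. (2022) also involve $\mathbb EY$. This additional piece of information determines one more coefficient of the continued fraction.

**Theorem 2.** *Let $J\ge0$ and assume $\mathcal B_J$. There is a unique distribution $Z_J$ that has the same $(\gamma,\rho,c)$ and the same mean as $Y$, and a slope function of the form $[a_0,\dots,a_{J-1};\theta v/(1+tv)]$ with $\theta,t\ge0$.*

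*If $J$ is even, $Y$ is smaller than $Z_J$ in the convex order, so that*
$$G(Y)\le G(Z_J)\quad\text{and}\quad\xi_\beta(Y)\le\xi_\beta(Z_J)\ \text{ for all }\beta\in[1/2,1).$$
*If $J$ is odd, the order and the inequalities are reversed. If moreover $\mathcal B_{J+1}$ holds, then*
$$\xi_\beta(Z_J)/\xi_\beta(Y)=1+\mathrm O\big((1-\beta)^{(J+1)|\rho|}\big)\quad\text{as }\beta\uparrow1.$$

Under $\mathcal B_1$, the five numbers $\gamma$, $\rho$, $b$, $c$ and $\mathbb EY$ thus give $\xi_\beta(Z_1)\le\xi_\beta(Y)\le\xi_\beta(Z_0)$ at every level $\beta\ge1/2$. The errors contain no term of order $(1-\beta)^\gamma$ due to the mean, which is one of the two sources of bias in the expectile–quantile relationship.

### 3.5 The number of top observations needed

Let $0<\eta<1$. From an independent sample of known size $n$, we observe only the $k_n=\lfloor n^\eta\rfloor$ largest values. Put
$$\eta_J=\frac{2J|\rho|}{1+2J|\rho|}.$$
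The first threshold $\eta_1$ is the exponent of the mean squared error-optimal levels used in Girard et al. (2022).

Let $\Phi$ be either $G$ or $\xi_\beta$ for a fixed $\beta$. Let $\mathcal I_J$ be the closed interval with endpoints $\Phi(Y_{J-1})$ and $\Phi(Y_J)$.

**Theorem 3.** *Assume $\mathcal H_\infty$, and that $\eta_J<\eta<\eta_{J+1}$ for some $J\ge1$.*

*(i) There is a random interval, constructed from the observed data without knowledge of $\gamma$, $\rho$ or $J$, whose endpoints converge in probability to those of $\mathcal I_J$.*

*(ii) Let $C_n$ be any random interval based on the same data. Suppose that, for every $Y'$ satisfying $\mathcal B_\infty$ with the same $(\gamma,\rho)$ as $Y$, we have $\operatorname{dist}(\Phi(Y'),C_n)\to0$ in probability when sampling from $Y'$. Then, when sampling from $Y$, $\operatorname{dist}(z,C_n)\to0$ in probability for every $z\in\mathcal I_J$.*

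*If instead $\eta<\eta_1$ and $\Phi=G$, statement (ii) holds with $[G(Y_0),1]$ in place of $\mathcal I_J$.*

The interval in (i) satisfies the hypothesis of (ii), so $\mathcal I_J$ is the smallest interval that can be learnt. The result is pointwise and asymptotic, and we do not study the finite-sample behaviour of the estimator built in its proof. Since $n$ must be known, it covers left-censoring but not left-truncation.

## 4 Application to the Burr approximation of the Gini index

The case $J=1$ settles the status of Formula (1).

**Corollary 2.** *Assume $\mathcal H_1$. Then $b\ge\Gamma(p+1)^{1/p}/(p+1)$, and the sharp bounds on the Gini index given $(\gamma,\rho,b)$ are*
$$2\,\mathbb P\big(\Gamma_{p(1-\gamma)}<\Gamma_p\big)-1\le G(Y)\le G\big((\Gamma_s/\Gamma_p)^{\gamma p}\big),$$
*where the gamma variables are independent and $s$ is the unique solution of (5). If $b\le1$, then $G(Y)\le G(\gamma,\rho)$. For every $b>1$, some distribution satisfying $\mathcal B_\infty$ with parameters $(\gamma,\rho,b)$ has a Gini index larger than $G(\gamma,\rho)$.*

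For $\rho=-1$, the extremal distributions are the Fréchet and Dagum distributions, with $s=1/(2b-1)$, and the bounds read
$$2^\gamma-1\le G(Y)\le\frac{\Gamma(s)\,\Gamma(2s+\gamma)}{\Gamma(2s)\,\Gamma(s+\gamma)}-1.$$
For $\gamma=0.3$, Formula (1) returns $0.300$ whatever the value of $b$, whereas the bounds are as follows.

| $b$ | 1/2 | 2/3 | 3/4 | 1 | 3/2 |
|---|---|---|---|---|---|
| Lower bound | 0.231 | 0.231 | 0.231 | 0.231 | 0.231 |
| Upper bound | 0.231 | 0.253 | 0.265 | 0.300 | 0.366 |

Theorem 3 also gives the price of not knowing that the data are Burr distributed. For a Burr variable, $\mathcal I_1=[G(Y_0),G(\gamma,\rho)]$ has positive length, while $\mathcal I_J$ is a single point for $J\ge2$. Away from the thresholds, the interval therefore shrinks to the true Gini index precisely when $\eta>4|\rho|/(1+4|\rho|)$.

## References

Alvaredo, F. (2011). A note on the relationship between top income shares and the Gini coefficient. *Economics Letters*, 110:274–277.

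Belzunce, F., Pinar, J. F., Ruiz, J. M., and Sordo, M. A. (2013). Comparison of concentration for several families of income distributions. *Statistics & Probability Letters*, 83:1036–1045.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Gastwirth, J. L. (1972). The estimation of the Lorenz curve and Gini index. *The Review of Economics and Statistics*, 54:306–316.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2022). On automatic bias reduction for extreme expectile estimation. *Statistics and Computing*, 32:64.

Hackmann, D. and Kuznetsov, A. (2016). Approximating Lévy processes with completely monotone jumps. *The Annals of Applied Probability*, 26:328–359.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, 12:1079–1084.

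Hall, P. and Welsh, A. H. (1985). Adaptive estimates of parameters of regular variation. *The Annals of Statistics*, 13:331–341.

Hong, L., Alfani, G., Gigliarano, C., and Bonetti, M. (2018). giniinc: A Stata package for measuring inequality from incomplete income and survival data. *The Stata Journal*, 18:692–715.

Laverny, O., Masiello, E., Maume-Deschamps, V., and Rullière, D. (2021). Estimation of multivariate generalized gamma convolutions through Laguerre expansions. *Electronic Journal of Statistics*, 15:5158–5202.

McDonald, J. B. (1984). Some generalized functions for the size distribution of income. *Econometrica*, 52:647–665.

Miles, J., Furman, E., and Kuznetsov, A. (2021). Risk aggregation: a general approach via the class of generalized gamma convolutions. *Variance*.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

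Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, second edition. De Gruyter.

Shaked, M. (1982). Dispersive ordering of distributions. *Journal of Applied Probability*, 19:310–320.

Stieltjes, T. J. (1894). Recherches sur les fractions continues. *Annales de la Faculté des Sciences de Toulouse*, 8:J1–J122.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the k largest observations. *Journal of the American Statistical Association*, 73:812–815.

Wilfling, B. (1996). Lorenz ordering of generalized beta-II income distributions. *Journal of Econometrics*, 71:381–388.

## A Auxiliary results

Let $P_{-1}=Q_0=1$ and $P_0=Q_{-1}=0$, and define
$$P_{j+1}=P_j+a_jvP_{j-1},\qquad Q_{j+1}=Q_j+a_jvQ_{j-1},\qquad \varpi=a_0\cdots a_{J-1}.$$
By induction, $[\mathbf a;T]=(P_J+P_{J-1}T)/(Q_J+Q_{J-1}T)$ and $P_{J-1}Q_J-P_JQ_{J-1}=(-1)^J\varpi v^J$. Hence
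$$[\mathbf a;T]-[\mathbf a;T']=\frac{(-1)^J\varpi\,v^J\,(T-T')}{(Q_J+Q_{J-1}T)(Q_J+Q_{J-1}T')}.\tag{6}$$

A *complete Bernstein function* is a finite function on $(0,\infty)$ of the form $c_0+\int_{[0,\infty)}v(1+tv)^{-1}\mu(dt)$, with $c_0\ge0$ and $\mu\ge0$. Such functions are concave and admissible, and the rational ones have a finitely supported $\mu$. If $T\not\equiv0$ is a complete Bernstein function, so is $v/T(v)$ (Schilling et al., 2012, Proposition 7.1).

The same closure property is immediate for admissible functions, which are moreover continuous, and either identically zero or everywhere positive. It follows that $[\mathbf a;T]$ is admissible, or a complete Bernstein function, whenever $T$ is.

**Lemma 1.** *(i) $\mathcal H_{J+1}$ implies $\mathcal H_J$. Also, $\mathcal B_J$ implies $\mathcal H_J$, and $T$ is then a complete Bernstein function.*

*(ii) $\mathcal H_J$ implies (2). Given $(\gamma,\rho,c)$, the vectors $\mathbf a$ and $(d_1,\dots,d_J)$ determine each other. The coefficient $a_j$ is a continuous function of $\vartheta_J$ wherever $a_0,\dots,a_{j-1}>0$.*

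*(iii) Under $\mathcal H_{J+1}$, the remainder in (2) is $\mathrm O(y^{-(J+1)\tau})$. If two distributions satisfy $\mathcal H_{J+1}$ and share $\vartheta_J$, the ratio of their densities is $1+\mathrm O(y^{-(J+1)\tau})$.*

*Proof.* (i) The first claim holds because $a_Jv/(1+T)$ is admissible and vanishes at 0.

For the second, start from $R_0=R$. Suppose that $j<J$ and $R=[a_0,\dots,a_{j-1};R_j]$, where the coefficients are positive and $R_j$ is a complete Bernstein function vanishing at 0. If $R_j\equiv0$, we stop. Otherwise, (6) gives
$$R-[a_0,\dots,a_{j-1};0]\sim(-1)^ja_0\cdots a_{j-1}v^jR_j=\mathrm o(v^j)\quad\text{as }v\to0.$$
Since $\mu$ has a finite $j$th moment, the left-hand side is a polynomial plus $\mathrm O(v^{j+1})$. It is therefore $\mathrm O(v^{j+1})$. Thus $a_j=\lim_{v\to0}R_j(v)/v$ lies in $(0,\infty)$, and $R_{j+1}=a_jv/R_j-1$ is a complete Bernstein function vanishing at 0.

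(ii) and (iii) By (6), $R=[\mathbf a;0]+\mathrm o(v^J)$. Under $\mathcal H_{J+1}$ the error is $\mathrm O(v^{J+1})$, because $T\le a_Jv$. Again by (6), the Taylor coefficient of $v^{j+1}$ in $[\mathbf a;0]$ is $(-1)^ja_0\cdots a_j$ plus a polynomial in $a_0,\dots,a_{j-1}$. Integrating (3) over $(0,y^{-\tau})$ gives (2), with
$$d_{j+1}=\frac{(-1)^{j+1}p}{(j+1)(p+j+1)}\,a_0\cdots a_j+\text{a polynomial in }a_0,\dots,a_{j-1},$$
the coefficients of this polynomial being continuous in $p$. The claims follow from this triangular system and (3). ∎

From now on, *convergence* of distributions means weak convergence together with convergence of means. It implies convergence of Gini indices and expectiles. It also implies convergence of quantiles, as our distribution functions are strictly increasing on $(0,\infty)$.

**Lemma 2.** *Let $R_i$ be admissible, with $R_i(v)\le Cv$ for a common constant $C$. Suppose that $R_i\to R$ pointwise and $p_i\to p>0$. Then $I_{p_i}(R_i)\to I_p(R)$ in $(0,\infty]$. If the limit is finite and $\gamma_i\to\gamma\in(0,1)$, the corresponding distributions converge.*

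*Proof.* The inner integrals in (4) converge by dominated convergence.

Suppose that $R(v_0)>p$ for some $v_0$. Then, for some $\varepsilon>0$ and all large $i$, we have $R_i\ge p_i+\varepsilon$ on $[v_0,\infty)$. The integrands are dominated by a multiple of $\min(v^{p/2-1},v^{-1-\varepsilon})$, and dominated convergence applies. If instead $R\le p$ everywhere, then $I_p(R)=\infty$ and Fatou's lemma applies.

The last claim follows from Scheffé's lemma and the identity $\mathbb EY=I_{p(1-\gamma)}(R)/I_p(R)$. ∎

Call $Y$ *degenerate* at order $J\ge1$ if $T\equiv0$. In that case $Y$ satisfies $\mathcal B_\infty$. By (6) and (4), it is then the only distribution satisfying $\mathcal H_J$ with its tail data, and $Y_{J-1}=Y_J=Y$. In the nondegenerate case, which includes $J=0$, all the $a_j$ and $T$ are positive.

**Lemma 3.** *Assume $\mathcal H_J$ and nondegeneracy. For each $t\ge0$ there is a unique $\theta(t)\in(0,\infty)$ such that $[\mathbf a;\theta(t)v/(1+tv)]$ satisfies (4). The resulting distribution $Y^t$ satisfies $\mathcal B_\infty$, has tail data $\vartheta_J$, and is continuous in $t$, with $Y^0=Y_J$. As $t\to\infty$, $Y^t\to Y_{J-1}$ if $J\ge1$, while $G(Y^t)\to1$ and $\mathbb EY^t\to0$ if $J=0$.*

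*Proof.* Let $J=0$. For $t=0$, (4) reads $\theta^p=pc\,\Gamma(p)$. For $t>0$, write $\theta=t(p+s)$. Integrability requires $s>0$, and then $Y^t=(t\,\Gamma_s/\Gamma_p)^{\gamma p}$. Condition (4) reads $pc\,\mathrm B(p,s)=t^p$, which has a unique solution $s$, continuous in $t$.

As $t\to0$, we have $\mathrm B(p,s)\sim\Gamma(p)s^{-p}$, which gives $\theta(t)\to\theta(0)$. As $t\to\infty$, we have $s\asymp t^{-p}$, and $\mathbb E\Gamma_s^x\asymp s$ for each fixed $x>0$. Hence $\mathbb EY^t\asymp t^{(\gamma-1)p}\to0$. Moreover $1-G(Y)=\mathbb E\min(Y,Y')/\mathbb EY$, so that
$$1-G(Y^t)\le\big(\mathbb E\sqrt{Y^t}\big)^2/\mathbb EY^t=\mathrm O(s)\to0.$$

Let $J\ge1$. For $\theta\in[0,\infty]$, the functions $[\mathbf a;\theta v/(1+tv)]$ are admissible and bounded by $a_0v$. They are strictly monotone in $\theta$, and $R$ lies strictly between those obtained for $\theta=0$ and $\theta=\infty$. By Lemma 2, their integral $I_p$ is continuous in $\theta$. It is strictly monotone where finite, and its two extreme values lie strictly on either side of $I_p(R)$. This gives existence and uniqueness.

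If $t_i\to t<\infty$, Lemma 2 shows that every limit point of $\theta(t_i)$ in $[0,\infty]$ solves (4). It therefore equals $\theta(t)$, which proves continuity.

If $t_i\to\infty$, pass to a subsequence along which $\theta(t_i)/t_i\to\kappa\in[0,\infty]$. The slope functions then converge to $[a_0,\dots,a_{J-2};a_{J-1}v/(1+\kappa)]$. This limit satisfies (4) by Lemma 2, so it is the slope function of $Y_{J-1}$, by uniqueness.

In all cases the slope function of $Y^t$ is a rational complete Bernstein function vanishing at 0, so $\mathcal B_\infty$ holds. Its tail data are $\vartheta_J$ by Lemma 1. ∎

**Lemma 4.** *On the set of tail data of distributions satisfying $\mathcal H_J$, the map $\vartheta_J\mapsto Y_J$ is continuous.*

*Proof.* For $J=0$ the map is explicit. Let $J\ge1$ and $\vartheta_J^{(i)}\to\vartheta_J$.

If all the $a_j$ are positive, then $\mathbf a^{(i)}\to\mathbf a$ by Lemma 1. By Lemma 2, every limit point of $\theta^{(i)}$ in $[0,\infty]$ solves (4), and the solution is unique.

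If $a_j$ is the first zero coefficient, then $a_l^{(i)}\to a_l$ for $l\le j$. The remainder at depth $j$ is at most $a_j^{(i)}v\to0$.

In both cases the slope functions converge to that of $Y_J$, and Lemma 2 concludes. ∎

## B Mathematical proofs

The main step is the following comparison. Its last part is the sign-change criterion of Shaked (1982), applied on the logarithmic scale.

**Proposition 1.** *Let $J\ge0$, let $a_0,\dots,a_{J-1},\theta>0$, and let $T$ be admissible, not necessarily with $T(0+)=0$. Suppose that $Y$ and $Y^*$ satisfy (3) with the same $(\gamma,\rho,c)$, and with slope functions $R=[\mathbf a;T]$ and $R^*=[\mathbf a;\theta v]$. Then $Y\le_*Y^*$ if $J$ is odd, and $Y^*\le_*Y$ if $J$ is even.*

*Proof.* Set $a_J=\theta$ and
$$Q=Q_{J+1}=Q_J+\theta vQ_{J-1},\qquad D=\theta-T(v)/v,\qquad w=vQ_{J-1}/Q.$$

*Step 1: the difference of the slopes.* We have $Q_J+Q_{J-1}T=Q(1-wD)>0$. Hence (6) becomes
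$$(-1)^{J+1}(R-R^*)=\frac{\varpi v^{J+1}}{Q^2}\,K,\qquad K=\frac{D}{1-wD}.\tag{7}$$
The function $D$ is nondecreasing.

So is $w$. Indeed, $w=0$ if $J=0$. For $J\ge1$, the ratios $\phi_j=Q_j/Q_{j-1}$ satisfy $\phi_1=1$ and $\phi_{j+1}=1+a_jv/\phi_j$, so they are admissible. Therefore $1/w=\theta+\phi_J/v$ is nonincreasing.

Consequently $K\le0$ on $\{D\le0\}$, which is an initial interval of $(0,\infty)$, and $K$ is positive and nondecreasing on its complement.

*Step 2: a change of scale.* The function $R^*=P_{J+1}/Q$ is a rational complete Bernstein function vanishing at 0. Thus
$$R^*(v)=\sum_i\frac{\omega_iv}{1+t_iv},$$
with $\omega_i>0$ and distinct $t_i\ge0$. The determinant identity and $Q(0)=1$ show that $P_{J+1}$ and $Q$ are coprime, so $Q=\prod_i(1+t_iv)$. The recursions give $\deg Q=\lfloor(J+1)/2\rfloor$ and $\deg P_{J+1}=\lceil(J+1)/2\rceil$. In particular, a zero $t_i$ occurs only when $J$ is even.

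For $\lambda>0$ we have $|R^*(\lambda v)-R^*(v)|=\varpi v^{J+1}Q^{-2}L_\lambda(v)$, where
$$L_\lambda(v)=\frac{|\lambda-1|}{\varpi}\sum_i\frac{\omega_i}{1+\lambda t_iv}\cdot\frac{Q(v)^2}{v^J(1+t_iv)}.$$
Each $Q^2/(1+t_iv)$ is a polynomial with nonnegative coefficients and degree at most $J$. Hence $L_\lambda$ is nonnegative and nonincreasing.

Take $\lambda\ge1$ if $J$ is odd, and $\lambda\le1$ if $J$ is even. Since $R^*$ is increasing, (7) gives
$$(-1)^{J+1}\big(R(v)-R^*(\lambda v)\big)=\frac{\varpi v^{J+1}}{Q^2}\,(K-L_\lambda).\tag{8}$$
By Step 1, the right-hand side is nonpositive up to some point of $[0,\infty]$ and nonnegative after it.

*Step 3: from slopes to quantiles.* Let $H$ and $H^*$ be the distribution functions of $Y^{-\tau}$ and $(Y^*)^{-\tau}$, with densities $h$ and $h^*$. Put $h_\lambda(v)=\lambda h^*(\lambda v)$. Then
$$v\,\frac{d}{dv}\log\frac{h(v)}{h_\lambda(v)}=R^*(\lambda v)-R(v),\qquad\frac{h}{h_\lambda}(0+)=\lambda^{-p}.$$

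Let $J$ be odd and $\Delta_\lambda(v)=H(v)-H^*(\lambda v)$. This function vanishes at 0 and at infinity. By (8), $h/h_\lambda$ is first nondecreasing and then nonincreasing.

For $\lambda=1$ this ratio starts at 1. So $h-h_1$ is nonnegative and then nonpositive, and $\Delta_1\ge0$.

For $\lambda>1$ the ratio starts below 1. So $\Delta_\lambda$ is strictly decreasing, then nondecreasing, and then nonincreasing with limit 0, the last phase being possibly empty. Hence $\{\Delta_\lambda<0\}$ is an initial interval of $(0,\infty)$.

Let $\Lambda(u)=(H^*)^{-1}(u)/H^{-1}(u)$. We have $\Lambda(u)<\lambda$ if and only if $\Delta_\lambda(H^{-1}(u))<0$. The set $\{\Lambda<\lambda\}$ is thus empty for $\lambda\le1$, and is an initial interval of $(0,1)$ for $\lambda>1$. Therefore $\Lambda$ is nondecreasing. Since
$$q_\alpha(Y^*)/q_\alpha(Y)=\Lambda(1-\alpha)^{-1/\tau},$$
we obtain $Y\le_*Y^*$.

For $J$ even, apply the same argument to $h_\lambda/h$ and $-\Delta_\lambda$, with $\lambda\le1$. The set $\{\Lambda>\lambda\}$ is empty for $\lambda\ge1$ and is an initial interval for $\lambda<1$. So $\Lambda$ is nonincreasing, and $Y^*\le_*Y$. ∎

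*Proof of Theorem 1.* The degenerate case is immediate. Otherwise, existence, uniqueness and the statements on $\vartheta_J$ follow from Lemmas 1 and 3. Monotonicity is Proposition 1. The limit is 1 because both survival functions are equivalent to $cy^{-1/\gamma}$. ∎

*Proof of Corollary 1.* Theorem 1, at orders $J-1$ and $J$, gives $Y_{\rm e}\le_*Y\le_*Y_{\rm o}$ and $q_\alpha(Y_{\rm o})\le q_\alpha(Y)\le q_\alpha(Y_{\rm e})$ for all $\alpha$. This proves (i), since expectiles are monotone for the stochastic order.

For (ii), the bounds coincide in the degenerate case. Otherwise, apply the intermediate value theorem along the path $t\mapsto Y^t$ of Lemma 3. The same argument with $J=0$, together with $Y_0\le_*Y$, gives (iii).

For (iv), let $\mu_J$ be the measure associated with $Y_J$. The slope functions of $Y_J$ and $Y$ agree up to $\mathrm o(v^J)$, so $\mu_J$ and $\mu$ share their moments of orders $0,\dots,J-1$. By the method of moments, $\mu_J\to\mu$ weakly. The slope functions then converge pointwise, and Lemma 2 applies. ∎

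*Proof of Theorem 2.* In the degenerate case $Z_J=Y$, so assume nondegeneracy.

If $J=0$, then $0<\mathbb EY\le\mathbb EY_0$. If $J\ge1$, then $\mathbb EY$ lies between $\mathbb EY_J$ and $\mathbb EY_{J-1}$. It differs from the latter: otherwise the stochastic order would force $Y$ to have the distribution of $Y_{J-1}$, which is degenerate at order $J$. In both cases, Lemma 3 provides a finite $t$ with $\mathbb EY^t=\mathbb EY$. Set $Z_J=Y^t$, and let $R_Z$ and $h_Z$ be its slope function and its density (3).

By (6), $(-1)^J(R-R_Z)$ has the sign of
$$\chi(v)=\frac{1+tv}{\theta(t)}-\frac v{T(v)}.$$
The function $v/T$ is a complete Bernstein function, hence concave. So $\chi$ is convex and $\{\chi<0\}$ is an interval. The function $(-1)^J\log(h/h_Z)$ therefore starts at 0 and is successively nonincreasing, increasing and nonincreasing, with some phases possibly empty. It is thus positive exactly on an interval.

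Consequently, if $f_Z$ is the density of $Z_J$, then $(-1)^J(f-f_Z)$ is positive on an interval and nonpositive elsewhere. If this interval is empty or has 0 or $\infty$ as an endpoint, the two distributions are stochastically ordered with equal means, and so coincide. Otherwise, subtract from a convex function $\varphi$ its chord over the interval. Equality of masses and means then gives
$$(-1)^J\int\varphi\,(f-f_Z)\le0,$$
which is the stated convex order. Applying it in both directions to two solutions proves uniqueness.

The convex order implies the order of Gini indices. For $\beta>1/2$, the expectile solves
$$\frac{\mathbb E(Y-\xi)_+}{\xi-\mathbb EY}=\frac{1-\beta}{2\beta-1},\qquad\xi>\mathbb EY.\tag{9}$$
The left-hand side is decreasing in $\xi$, and the inequality on expectiles follows. For $\beta=1/2$ both expectiles equal the mean.

Finally, assume $\mathcal B_{J+1}$. By Lemma 1(iii), the left-hand sides of (9) for $Y$ and $Z_J$ have ratio $1+\mathrm O(\xi^{-(J+1)\tau})$. Their logarithms have derivative at most $-1$ with respect to $\log\xi$, and $\xi_\beta\asymp(1-\beta)^{-\gamma}$. This gives the rate. ∎

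*Proof of Theorem 3.* Put $\epsilon=(k_n/n)^{|\rho|}$ and $\delta=k_n^{-1/2}$. The assumption on $\eta$ means that $\epsilon^{J+1}=\mathrm o(\delta)$ and that $\delta/\epsilon^J$ tends to 0 at a polynomial rate in $n$.

(i) We estimate $\vartheta_J$ by a variant of Prony's method for fitting sums of exponentials. Quantities that are undefined may be set arbitrarily, since this will happen with vanishing probability.

Let $M$ be the smallest integer such that $e^M$ is at least the $k_n$th largest observation. Let $\ell_i$ be the logarithm of the fraction of the sample exceeding $e^{M+i}$. These are observed for all $i\ge0$.

With probability tending to 1, $M$ belongs to a deterministic set of three integers, within a bounded distance of $\log q_{1-k_n/n}(Y)$. Apply Chebyshev's inequality to the corresponding binomial counts, and use Lemma 1(iii). For each fixed $i$ this gives
$$\ell_i=\log c-\frac{M+i}{\gamma}+\sum_{j=1}^J\zeta_j\,x^{ij}+\mathrm O_{\mathbb P}(\delta),\qquad x=e^{-\tau},\quad\zeta_j=d_jx^{jM}.\tag{10}$$
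Here $x^M$ has exact order $\epsilon$, and $d_1\ne0$.

The second differences $D_i=\ell_{i+2}-2\ell_{i+1}+\ell_i$ satisfy
$$D_i=\sum_{j=1}^J\zeta_j(1-x^j)^2x^{ij}+\mathrm O_{\mathbb P}(\delta).$$
Thus $D_0$ has exact order $\epsilon$, and $D_i/D_0\to x^i$ in probability. The estimators $\widetilde x=D_1/D_0$ and $\widetilde\rho=\log(\widetilde x)/(\ell_0-\ell_1)$ are therefore consistent. It follows that $\lfloor\eta/(2|\widetilde\rho|(1-\eta))\rfloor=J$ with probability tending to 1, and we may treat $J$ as known.

Define polynomials $e_i(z)$ by $\prod_{j=1}^J(X-z^j)=\sum_{i=0}^Je_i(z)X^i$, and let
$$\Psi_n(z)=\sum_{i=0}^Je_i(z)\,D_i/D_0.$$
The coefficients of $\Psi_n$ converge in probability to those of $\prod_{j=1}^J(x-z^j)$, which has a simple zero at $z=x$. Moreover $\Psi_n(x)=\mathrm O_{\mathbb P}(\delta/\epsilon)$, because $\sum_ie_i(x)x^{ij}=0$ for $1\le j\le J$. By the mean value theorem, the real zero $\widehat x$ of $\Psi_n$ nearest to $\widetilde x$ satisfies $\widehat x-x=\mathrm O_{\mathbb P}(\delta/\epsilon)$.

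Now solve the linear system
$$\ell_i=\widehat\ell-i\,\widehat\sigma+\sum_{j=1}^J\widehat\zeta_j\,\widehat x^{\,ij},\qquad0\le i\le J+1.$$
Its matrix converges to an invertible confluent Vandermonde matrix, with nodes $1,1,x,\dots,x^J$. By (10), the vector $(\log c-M/\gamma,\,1/\gamma,\,\zeta_1,\dots,\zeta_J)$ solves the system up to an error $\mathrm O_{\mathbb P}(\delta+\epsilon|\widehat x-x|)=\mathrm O_{\mathbb P}(\delta)$. The solution therefore estimates this vector with error $\mathrm O_{\mathbb P}(\delta)$.

Since $M=\mathrm O_{\mathbb P}(\log n)$ and $\delta\log n/\epsilon^J\to0$, the estimators
$$\widehat\gamma=1/\widehat\sigma,\qquad\widehat\rho=\widehat\gamma\log\widehat x,\qquad\widehat c=e^{\widehat\ell+M\widehat\sigma},\qquad\widehat d_j=\widehat\zeta_j\,\widehat x^{\,-jM}$$
are all consistent.

Fix a countable dense subset of the tail data attainable under $\mathcal H_J$. Take its first element whose distance to the estimated vector is within $1/n$ of the infimum. This element is still consistent for $\vartheta_J$. By Lemma 4 at orders $J-1$ and $J$, the bounds computed from it converge in probability to the endpoints of $\mathcal I_J$.

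(ii) We use a two-point argument in the manner of Hall and Welsh (1984). If $\mathcal I_J$ is a single point, take $Y'=Y_J$ below. Otherwise let $z$ be an interior point of $\mathcal I_J$, and use Corollary 1(ii) to choose $Y'$ satisfying $\mathcal B_\infty$, with tail data $\vartheta_J$ and $\Phi(Y')=z$.

Let $u_n=q_{1-2k_n/n}(Y)$. By Lemma 1(iii), the density ratio of $Y'$ and $Y$ is $1+\mathrm O(\epsilon^{J+1})$ uniformly on $(u_n,\infty)$. The squared Hellinger distance between the distributions of $\max(Y,u_n)$ and $\max(Y',u_n)$ is therefore $\mathrm O((k_n/n)\,\epsilon^{2(J+1)})$. For samples of size $n$ it is $\mathrm O(k_n\epsilon^{2(J+1)})$, which tends to 0.

Under either distribution, at least $k_n$ observations exceed $u_n$ with probability tending to 1. The total variation distance between the two distributions of the observed data thus tends to 0. Hence $\operatorname{dist}(z,C_n)\to0$ in probability under $Y$ as well. The endpoints of $\mathcal I_J$ follow by the triangle inequality.

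If $\eta<\eta_1$, the same argument applies with $J=0$ and Corollary 1(iii). ∎

*Proof of Corollary 2.* Since $R\le a_0v$, (4) gives $1/(pc)\ge\Gamma(p)a_0^{-p}$. With $a_0=(p+1)bc^{-\rho}$, this is the lower bound on $b$.

A distribution with slope function $a_0v/(1+tv)$, $t>0$, has $a_0=t(p+s)$ and $pc\,\mathrm B(p,s)=t^p$, as in Lemma 3. This yields (5), and $s$ is unique because $Y_1$ is.

The size-biased version of $\Gamma_p^{-\gamma p}$ is $\Gamma_{p(1-\gamma)}^{-\gamma p}$. The formula for $G(Y_0)$ then follows from $G(Y)=\mathbb E[Y(2F(Y)-1)]/\mathbb EY$, where $F=1-\overline F$. The bounds and their sharpness are those of Corollary 1.

The Burr distribution with parameters $(\gamma,\rho,c)$ has slope function $[a_0/b;\theta v]$ for some $\theta>0$. If $b\le1$, then $R=[a_0/b;(1+T)/b-1]$, and this remainder is admissible. Proposition 1 gives $G(Y)\le G(\gamma,\rho)$.

If $b>1$, then (5) has a solution $s\in(0,1)$, since its right-hand side equals 1 at $s=1$ and tends to infinity as $s\to0$. Scale the corresponding GB2 distribution so that its tail constant is $c$, and let $a_0$ be its first coefficient. The Burr slope function can be written $[a_0;b(1+\theta v)-1]$, again with an admissible remainder. By Proposition 1, the Burr distribution is smaller than this GB2 distribution in the star order. The two do not differ by a scale factor, because $b$ is scale invariant. The inequality between their Gini indices is therefore strict. ∎
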